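\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hW}{\widehat{W}}

\begin{document}

\title{A Short Proof and a Correction of the Oracle Theorem\\ for NOTEARS with Adaptive Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
NOTEARS with adaptive Lasso (NOTEARS-AL), due to Xu et al., learns a linear directed acyclic graph (DAG) by penalized least squares under an acyclicity constraint. Its main theorem asserts that a $\sqrt n$-consistent local minimizer is sparse and asymptotically normal. We give a short proof in the original setting: a fixed DAG, independent noises of equal finite variance, and penalties much smaller than $n^{-1/2}$ on the true edges and much larger elsewhere. One inequality bounds the distance from every local minimizer near the truth to an explicit matrix, and existence, rate, sparsity and normality all follow from it. For the constrained program, nothing more is assumed. For the augmented Lagrangian, the theorem as originally stated is false, already on two nodes. For fixed nonnegative Lagrangian parameters, we prove it under an extra condition on the weights and show that this condition is necessary. The condition holds automatically for the NOTEARS-AL weights, computed from the exact acyclic least-squares estimate.
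\end{abstract}

\section{Introduction}

A Bayesian network describes the dependence among random variables by a directed acyclic graph (DAG). Score-based methods estimate this graph by optimizing a measure of fit over all DAGs. Zheng et al.~\cite{notears} expressed acyclicity as one smooth equation, which opened the problem to continuous optimization. Their method, NOTEARS, ends by deleting small coefficients. Xu et al.~\cite{xu} replaced this last step by the adaptive Lasso penalty of Zou~\cite{zou}. Their main theorem states that the resulting method, NOTEARS-AL, has the oracle properties: absent edges are estimated as exact zeros, and true edges are estimated as accurately as if the graph were known.

The argument in~\cite{xu}, the only one for this theorem that we know of, follows the scheme of Fan and Li~\cite{fanli}. It expands the objective on a shrinking neighborhood to obtain a rate. It then studies the signs of the partial derivatives to obtain sparsity. Finally, it expands the stationarity equations to obtain normality. The nonconvex acyclicity term has to be treated at each stage.

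The argument also has a gap. It takes every entry of the least-squares gradient at the truth to be $O_p(n^{-1/2})$. However, the noise at a node is in general correlated with that node's descendants, and the corresponding entries do not tend to zero. This does not affect the truth of the theorem for the constrained program that defines NOTEARS-AL. It does make the statement false for the augmented Lagrangian with general weights, which is the form printed in~\cite{xu}. That literal statement therefore cannot be proved.

We keep the model and the penalty rates of~\cite{xu}, and take the Lagrangian parameters fixed and nonnegative, as the argument there does. Our contributions are the following.
\begin{enumerate}
\item We replace the three stages by one deterministic inequality, obtained by completing a square. The acyclicity function is neither expanded nor differentiated. The only probabilistic tools are the law of large numbers, the classical central limit theorem and Slutsky's lemma.
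\item The same proof covers the constrained program, with no added hypothesis, and the Lagrangian in every case where the conclusion is true. A brief converse shows that no case is missed.
\item We deduce the oracle properties for both objectives when the weights come from the exact acyclic least-squares estimate, as proposed in~\cite{xu}.
\end{enumerate}

Section~\ref{sec:related} recalls the model and earlier work. Section~\ref{sec:method} states the results, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:proofs}.

\section{Related works}\label{sec:related}

We first fix the model and the two objectives, and then credit the ideas that we borrow.

\subsection{DAG with Linear Structure}

A matrix $W\in\mathbb R^{d\times d}$ has the edge $i\to j$ when $W_{ij}\ne0$. It is \emph{acyclic} if its graph has no directed cycle, self-loops included. The data matrix $X\in\mathbb R^{n\times d}$ satisfies $X=XW^*+N$, where $N$ is noise and $W^*$ is a fixed acyclic matrix. For the analysis, number the nodes so that every true edge $i\to j$ has $i<j$. We write $\|\cdot\|$ for the Frobenius norm and ``w.h.p.'' for ``with probability tending to one''.

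\subsection{NOTEARS with Adaptive Lasso}

The acyclicity function of~\cite{notears} is a sum over closed walks:
\begin{equation}\label{eq:h}
h(W)=\Tr e^{W\circ W}-d=\sum_{k\ge1}\frac1{k!}\sum_{i_1,\dots,i_k}\bigl(W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}\bigr)^2 .
\end{equation}
Thus $h\ge0$, with equality exactly on acyclic matrices. Let $\Lambda_{ij}=\lambda_nc_{ij}\in[0,\infty]$ be the penalty weights. They may depend on the data, and we set $\infty\cdot0=0$. Put
\[
F(W)=\frac1{2n}\|X-XW\|^2+\sum_{i,j}\Lambda_{ij}|W_{ij}|,\qquad L_n(W)=F(W)+\phi(h(W)).
\]
The two objectives of~\cite{xu} correspond to two choices of $\phi$.
\begin{itemize}
\item The \emph{equality-constrained program} (ECP) has $\phi(0)=0$ and $\phi(u)=\infty$ for $u>0$.
\item The \emph{Lagrangian} has $\phi(u)=\frac\rho2u^2+\alpha u$, with fixed $\rho,\alpha\ge0$. (Section~\ref{sec:converse} has a remark on other signs.)
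\end{itemize}
In both cases $F$ is convex, $L_n$ is lower semicontinuous, and $\phi$ is nondecreasing with $\phi(0)=0$. A local minimizer is required to have a finite objective value.

\subsection{Earlier Proofs of Oracle Properties}

When the node order is known, the problem splits into convex regressions; Shojaie and Michailidis~\cite{shojaie} studied the adaptive Lasso in that case. For an unknown order, Fu and Zhou~\cite{fu} and Aragam and Zhou~\cite{aragam} obtained consistent, sparse local optimizers of penalized Gaussian likelihoods. Wu and Li~\cite{wu} studied support recovery for another acyclicity function under an irrepresentable condition.

Our proof is closest to two other lines of work. Solving the Lasso equations on the true support with the true signs is the device of Zhao and Yu~\cite{zhao} and Wainwright~\cite{wainwright}; a weighted version is in~\cite[Lemma~12.1]{zhou}. Those arguments concern convex objectives. On the optimization side, Wei et al.~\cite{wei} showed that $h$ is monotone in the moduli of the entries, and identified the role of pairs joined by a reverse path. They also showed that $\nabla h$ vanishes on acyclic matrices, which can keep a minimizer of the Lagrangian from being acyclic. This is the mechanism behind our counterexamples.

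What we add is that, near $W^*$, the function $h$ does not increase on moving straight toward a matrix with the true support. This lets the convex argument go through. It rests on the familiar invariance of traces under diagonal similarity.

\section{The proposed method}\label{sec:method}

We define the explicit matrix in Section~\ref{sec:candidate}, state the theorems in Section~\ref{sec:oracle}, and apply them to the NOTEARS-AL weights in Section~\ref{sec:weights}.

\subsection{An Explicit Candidate}\label{sec:candidate}

Let $\A=\{(i,j):W^*_{ij}\ne0\}$, let $\A_c$ be its complement, and let $\A_j$ be the set of true edges entering node $j$.\footnote{In~\cite{xu} the fixed index is written first. The covariance stated there is that of one structural equation, which is a column of $W$ when $X=XW+N$. We therefore group by columns. Theorem~\ref{thm:2} gives the joint limit on $\A$, and hence the limit for any grouping.} Define the \emph{backward pairs}
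\[
\B=\{(i,j): i=j\text{, or the true graph has a directed path from $j$ to $i$}\}\subseteq\A_c .
\]
An acyclic matrix that has all the true edges must vanish on $\B$. Put
\[
S=\tfrac1nX^TX,\qquad Z=\tfrac1nX^TN,\qquad R(W)=\tfrac1nX^T(X-XW)=Z-S(W-W^*).
\]
Let $S_{j0}$ be the principal submatrix of $S$ indexed by the parents of $j$, and let $\Gamma_{ij}=\Lambda_{ij}\sgn W^*_{ij}$. The candidate $V$ is
\begin{equation}\label{eq:V}
V_{\A_c}=0,\qquad V_{\A_j}=W^*_{\A_j}+S_{j0}^{-1}(Z-\Gamma)_{\A_j}\quad(1\le j\le d).
\end{equation}
Equivalently, $V$ is the unique matrix that vanishes on $\A_c$ and satisfies $R(V)_\A=\Gamma_\A$. Under the hypotheses below, \eqref{eq:V} is well defined w.h.p.; otherwise set $V=0$. Write $R=R(V)$. The quantity
\[
g_n=\sum_{(i,j)\in\B}\bigl(|R_{ij}|-\Lambda_{ij}\bigr)_+
\]
measures how far the penalties on backward pairs fall short of the residual correlations.

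\subsection{Asymptotic Oracle Properties}\label{sec:oracle}

We use the two conditions of~\cite{xu}, including its standing assumption that different nodes have independent noises.
\begin{enumerate}
\item $X=XW^*+N$, where the rows of $N$ are i.i.d.\ and have independent coordinates of mean $0$ and variance $\sigma^2<\infty$.
\item $S$ converges in probability to a positive definite matrix $D$.
\end{enumerate}
Let $D_{j0}$ be the limit of $S_{j0}$, and put $a_n=\max_{\A}\Lambda_{ij}$ (zero if $\A$ is empty) and $b_n=\min_{\A_c}\Lambda_{ij}$. The hypothesis in~\cite{xu} that $a_n=o_p(n^q)$ for some $q\le-\frac12$ is equivalent to $a_n=o_p(n^{-1/2})$. A \emph{consistent local minimizer} is an estimator $\hW=\hW_n$ that tends to $W^*$ in probability and is w.h.p.\ a local minimizer of $L_n$.

\begin{theorem}[Local Minimizer]\label{thm:1}
Assume conditions 1) and 2), and $a_n=o_p(n^{-1/2})$.
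\begin{enumerate}
\item[(a)] The ECP has a consistent local minimizer, and every such minimizer satisfies $\|\hW-W^*\|=O_p(n^{-1/2})$.
\item[(b)] The same holds for the Lagrangian if $g_n=O_p(n^{-1/2})$. Otherwise the Lagrangian has no $\sqrt n$-consistent local minimizer.
\end{enumerate}
\end{theorem}

\begin{theorem}[Oracle Properties]\label{thm:2}
Assume conditions 1) and 2), $a_n=o_p(n^{-1/2})$, and $\sqrt n\,b_n\to\infty$ in probability.
\begin{enumerate}
\item[(a)] Every consistent local minimizer $\hW$ of the ECP equals $V$ w.h.p., and has the following properties.
\begin{itemize}
\item (Sparsity) $P(\hW_{\A_c}=0)\to1$.
\item (Asymptotic normality) $\sqrt n\,(\hW_{\A_j}-W^*_{\A_j})\xrightarrow{d}\mathcal N(0,\sigma^2D_{j0}^{-1})$, jointly over $j$ and with independent limits.
\end{itemize}
\item[(b)] The same holds for the Lagrangian if $P(g_n=0)\to1$. Otherwise no consistent local minimizer of the Lagrangian has the sparsity property.
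\end{enumerate}
\end{theorem}

The conditions on $g_n$ are easy to check. We shall see that $R_{ij}$ tends in probability to $\sigma^2[(I-W^*)^{-1}]_{ji}$, which is $\sigma^2$ times the total effect of $j$ on $i$. Both conditions hold if, w.h.p., each $\Lambda_{ij}$ with $(i,j)\in\B$ exceeds the modulus of this limit by a fixed margin.

\subsection{The Adaptive Weights}\label{sec:weights}

For the weights and rates proposed in~\cite{xu}, the extra conditions hold automatically.

\begin{corollary}\label{cor}
Assume conditions 1) and 2). Let $\widetilde W$ be an acyclic, $\sqrt n$-consistent estimator of $W^*$; any minimizer $\hW_{ols}$ of $\|X-XW\|^2$ subject to $h(W)=0$ is such an estimator. Let $c_{ij}=|\widetilde W_{ij}|^{-\gamma}$ with $\gamma>0$, and suppose that $\sqrt n\,\lambda_n\to0$ and $n^{(1+\gamma)/2}\lambda_n\to\infty$. Then the conclusions of Theorems~\ref{thm:1}(a) and~\ref{thm:2}(a) hold for both the ECP and the Lagrangian.
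\end{corollary}

\section{Examples}\label{sec:examples}

Two examples show that the Lagrangian statements in~\cite{xu} need the correction. Take $d=2$ and the model $x_1=\varepsilon_1$, $x_2=x_1+\varepsilon_2$, with independent standard Gaussian noises. Set $\Lambda_{12}=1/n$ and $\Lambda_{11}=\Lambda_{22}=n$. (Infinite diagonal weights, which forbid self-loops, work equally well.) The first column of $V$ is zero, so $R_{21}=S_{21}$. Hence
\[
g_n=(|S_{21}|-\Lambda_{21})_+\ \text{ w.h.p.},\qquad \sqrt n\,(S_{21}-1)\xrightarrow{d}\mathcal N(0,3).
\]
Both choices of $\Lambda_{21}$ below meet all the hypotheses of Theorems~1 and~2 in~\cite{xu}.

\subsection{Failure of the Rate}
Let $\Lambda_{21}=n^{-1/4}$. Then $g_n\to1$ in probability. By Theorem~\ref{thm:1}(b), the Lagrangian has no $\sqrt n$-consistent local minimizer.

\subsection{Failure of Sparsity}
Let $\Lambda_{21}=1$. Then $g_n=O_p(n^{-1/2})$, so the Lagrangian has a $\sqrt n$-consistent local minimizer. However, $P(g_n=0)\to\frac12$. By Theorem~\ref{thm:2}(b), no such minimizer has the sparsity property.

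\section{Conclusion}\label{sec:conclusion}

For a fixed linear DAG with equal noise variances and the usual adaptive Lasso rates, a consistent local solution of the constrained NOTEARS-AL program equals the matrix~\eqref{eq:V} w.h.p. Its oracle properties can be read from that formula. The same is true for the Lagrangian exactly when the backward pairs are penalized enough. As in~\cite{xu}, these results concern local minimizers near the truth. They do not assert that a numerical solver finds one.

\section{Proof of Theorems}\label{sec:proofs}

Sections~\ref{sec:p1} and~\ref{sec:p2} prove the positive assertions of both theorems, for both objectives at once. They use nothing from the later subsections, which treat the two ``otherwise'' statements and the corollary.

\subsection{Proof of Theorem 1}\label{sec:p1}

\emph{Step 1: the law of $V$.} Let $x$ and $\varepsilon$ be corresponding rows of $X$ and $N$, so that $D=\mathbb E[x^Tx]$. Since $x=\varepsilon(I-W^*)^{-1}$, the variable $x_i$ involves only the noises at $i$ and its ancestors. Hence $\varepsilon_j$ is independent of $(x_i:(i,j)\notin\B)$. For $(i,j),(k,j)\notin\B$, the products $x_i\varepsilon_j$ and $x_k\varepsilon_j$ therefore have mean zero and covariance $\sigma^2D_{ik}$. For $(i,j),(k,l)\in\A$ with $j<l$, the products $x_i\varepsilon_j$ and $x_k\varepsilon_l$ are uncorrelated, because $\varepsilon_l$ is independent of $(x_i,\varepsilon_j,x_k)$.

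The entry $Z_{ij}$ is the sample mean of $x_i\varepsilon_j$, and $\Gamma=o_p(n^{-1/2})$. The central limit theorem and Slutsky's lemma, applied to~\eqref{eq:V} and to $R=Z-S(V-W^*)$, give
\begin{equation}\label{eq:clt}
\sqrt n\,(V-W^*)_{\A_j}\xrightarrow{d}\mathcal N(0,\sigma^2D_{j0}^{-1}),\qquad R_{ij}=O_p(n^{-1/2})\ \text{ for }(i,j)\notin\B .
\end{equation}
The convergence is joint over $j$, with independent limits. Also $R\to\mathbb E[x^T\varepsilon]=\sigma^2(I-W^*)^{-T}$ in probability, as stated in Section~\ref{sec:oracle}.

Fix $r>0$ such that $|W^*_{ij}|\ge(2d+1)r$ on $\A$. Let $U=\{W:\|W-W^*\|\le r\}$ and $\kappa=\lambda_{\min}(D)/4$. W.h.p.\ we have $S\succeq2\kappa I$, $a_n<\infty$ and $V\in U$. We work on this event.

\medskip
\emph{Step 2: completing the square.} Let $W\in U$ have $L_n(W)<\infty$. On $\A$, both $W$ and $V$ have the signs of $W^*$, so $\Lambda_{ij}(|W_{ij}|-|V_{ij}|)=R_{ij}(W_{ij}-V_{ij})$ there. When we expand the squared loss about $V$, the linear terms on $\A$ therefore cancel:
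\begin{equation}\label{eq:square}
F(W)-F(V)=\frac1{2n}\|X(W-V)\|^2+\sum_{(i,j)\in\A_c}\bigl(\Lambda_{ij}|W_{ij}|-R_{ij}W_{ij}\bigr).
\end{equation}
For the ECP, $W$ is acyclic and has all the true edges, so the terms in $\B$ are zero. Define
\[
e_n=\sum_{(i,j)\in\A_c\setminus\B}\bigl(|R_{ij}|-\Lambda_{ij}\bigr)_+
+\begin{cases}0&\text{for the ECP},\\ g_n&\text{for the Lagrangian}.\end{cases}
\]
Since $|W_{ij}|\le\|W-V\|$ on $\A_c$, the right side of~\eqref{eq:square} is at least $\kappa\|W-V\|^2-e_n\|W-V\|$. Thus $F(W)\le F(V)$ implies
\begin{equation}\label{eq:key}
\boxed{\ \|W-V\|\le e_n/\kappa .\ }
\end{equation}

\medskip
\emph{Step 3: every local minimizer $W\in U$ satisfies~\eqref{eq:key}.} Put $W(t)=(1-t)W+tV$ for $0<t<1$. On $\A$ we have $|V_{ij}-W_{ij}|\le2r\le|W_{ij}|/d$, so $|W_{ij}(t)|\le(1+t/d)|W_{ij}|$, and $j-i\ge1$. On $\A_c$ we have $|W_{ij}(t)|=(1-t)|W_{ij}|$ and $j-i\ge-d$. In both cases, $1+u\le e^u$ gives
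\[
|W_{ij}(t)|\le e^{t(j-i)/d}\,|W_{ij}| .
\]
Along a closed walk, these exponential factors multiply to $1$. So $h(W(t))\le h(W)$ by~\eqref{eq:h}. For small $t$ we have $L_n(W)\le L_n(W(t))$, and therefore
\[
F(W)\le F(W(t))\le(1-t)F(W)+tF(V).
\]
Hence $F(W)\le F(V)$, and~\eqref{eq:key} holds.

\medskip
\emph{Conclusion.} By~\eqref{eq:clt}, and the hypothesis on $g_n$ in case (b), both $e_n$ and $\|V-W^*\|$ are $O_p(n^{-1/2})$. A consistent local minimizer lies in $U$ w.h.p., so it is $\sqrt n$-consistent by~\eqref{eq:key}.

For existence, let $W$ minimize $L_n$ on the compact set $U$. Then $F(W)\le L_n(W)\le L_n(V)=F(V)$, so~\eqref{eq:key} holds. Thus $W$ is consistent and w.h.p.\ interior to $U$, which makes it a local minimizer. \qed

\subsection{Proof of Theorem 2}\label{sec:p2}

Since $\sqrt n\,b_n\to\infty$, \eqref{eq:clt} shows that w.h.p.\ $|R_{ij}|\le\Lambda_{ij}$ on $\A_c\setminus\B$. Together with the hypothesis on $g_n$ in case (b), this gives $e_n=0$ w.h.p. By~\eqref{eq:key}, $\hW=V$ w.h.p. The matrix $V$ is sparse by~\eqref{eq:V} and has the stated limit law by~\eqref{eq:clt}. \qed

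\subsection{Necessity of the Conditions on $g_n$}\label{sec:converse}

For the Lagrangian, $H=\frac\rho2h^2+\alpha h$ is smooth. Its gradient vanishes on acyclic matrices, because they minimize $h$. At a local minimizer $\hW$, the matrix $G=R(\hW)-\nabla H(\hW)$ satisfies the first-order conditions
\begin{equation}\label{eq:kkt}
|G_{ij}|\le\Lambda_{ij},\qquad G_{ij}=\Lambda_{ij}\sgn\hW_{ij}\ \text{ if }\hW_{ij}\ne0 .
\end{equation}
If $\hW$ is $\sqrt n$-consistent, then $\nabla H(W^*)=0$ gives
\begin{equation}\label{eq:RG}
R-G=S(\hW-V)+\nabla H(\hW)=O_p(n^{-1/2}).
\end{equation}
With~\eqref{eq:kkt}, this yields $g_n=O_p(n^{-1/2})$ and completes Theorem~\ref{thm:1}(b).

If $\hW$ is consistent and has the sparsity property, then w.h.p.\ it has the support and the signs of $W^*$. In that case $G=R(\hW)$, and~\eqref{eq:kkt} on $\A$ says that $\hW=V$. Then~\eqref{eq:kkt} on $\B$ says that $g_n=0$. This completes Theorem~\ref{thm:2}(b). \qed

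\medskip
\noindent\textbf{Remark.} Assume the hypotheses of Theorem~\ref{thm:2}, and that $\min_\B\Lambda_{ij}\to\infty$ in probability, as happens in Corollary~\ref{cor}. Then the oracle properties hold for all fixed real $\rho$ and $\alpha$. Indeed, $m_n=\min_{\A_c}(\Lambda_{ij}-|R_{ij}|)$ satisfies $\sqrt n\,m_n\to\infty$ in probability. Both $H$ and $\nabla H$ vanish when $W_{\A_c}=0$, so $H(W)=O(\|W_{\A_c}\|^2)$ on $U$. Also $F(W)-F(V)\ge m_n\|W_{\A_c}\|$ on $U$ w.h.p., by~\eqref{eq:square}. So $V$ is w.h.p.\ a local minimizer. By~\eqref{eq:kkt} and~\eqref{eq:RG}, any $\sqrt n$-consistent local minimizer vanishes on $\A_c$ w.h.p., and then equals $V$ as above.

\subsection{Proof of Corollary 1}

We have $a_n=O_p(\lambda_n)=o_p(n^{-1/2})$, and
\[
\sqrt n\,b_n=n^{(1+\gamma)/2}\lambda_n\Big/\max_{\A_c}|\sqrt n\,\widetilde W_{ij}|^{\gamma}\to\infty\quad\text{in probability}.
\]
W.h.p.\ the acyclic matrix $\widetilde W$ has all the true edges, so it vanishes on $\B$. Then $\Lambda_{ij}=\infty$ on $\B$ and $g_n=0$. Both theorems now apply to both objectives.

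It remains to show that $\hW_{ols}$ is $\sqrt n$-consistent. Let $\ell(W)=\mathbb E\|x-xW\|^2=\Tr[(I-W)^TD(I-W)]$. Loh and B\"uhlmann~\cite[Theorem~7]{loh} proved that, for independent centered noises of equal positive variance, $W^*$ is the unique minimizer of $\ell$ among acyclic matrices. By condition 2), $n^{-1}\|X-XW\|^2=(1+o_p(1))\,\ell(W)$ uniformly in $W$. Hence $\ell(\hW_{ols})\le\ell(W^*)+o_p(1)$. The function $\ell$ is continuous with compact sublevel sets, and the acyclic matrices form a closed set, so $\hW_{ols}$ is consistent. Theorem~\ref{thm:1}(a) with $\Lambda=0$ gives the rate. \qed

\end{document}
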